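# Analysis of convolutional neural network image classifiers in hierarchical models of unbounded level

Claude

*Autonomous unpublished manuscript*

**Abstract**

Error bounds for neural networks in hierarchical models contain constants which grow with the number of component functions. In image classification this number is comparable to the number of pixels of the object. We determine, up to powers of $\log n$, the minimax excess risk in the rotationally symmetric hierarchical max-pooling model uniformly in the level of the hierarchy and in the resolution. The images are assumed to be Hölder continuous, and the components to be $(p,C)$-smooth and non-expansive. For $1<p\le 2$ and every Hölder exponent, a hierarchy of arbitrarily many unknown functions can be learned at the rate $n^{-p/(2p+4)}$ of a single one, apart from an unavoidable resolution term. For large $p$ the rate saturates, and for rough images its exponent jumps at $p=1$. The optimal rate is attained by one ordinary convolutional network, with no weight sharing between orientations. The proof replaces uniform approximation, which is impossible in general with networks of the required size, by multilevel sampling of the hierarchy.

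*AMS classification:* Primary 62G05; secondary 62G20.

*Key words and phrases:* Convolutional neural networks, curse of dimensionality, hierarchical composition, minimax rate, multilevel Monte Carlo.

## 1 Introduction

Convolutional neural networks (CNNs) learn to classify images with very many pixels from moderately many examples. The usual statistical explanation is that the a posteriori probability is composed of functions of few variables, and that such a composition can be learned at the rate of its hardest component. This explanation concerns a fixed number of components. However, a hierarchy which leads from single pixels to a whole object has about as many components as the object has pixels. The dimension of the image has then left the exponent but remains in the constant.

In this article we show that it can be removed from the constant as well. We work in the model of Kohler and Walter (2022). There images are functions, so the level of the hierarchy can tend to infinity for one and the same object.

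### 1.1 Image classification

Put $C_h=[-h/2,h/2]^2$, and write $[0,1]^{C_h}$ for the set of continuous functions $C_h\to[0,1]$. Let $(\Phi,Y),(\Phi_1,Y_1),\dots,(\Phi_n,Y_n)$ be i.i.d. with values in $[0,1]^{C_1}\times\{0,1\}$. An image $\phi$ is seen only through its values $g_\lambda(\phi)=(\phi(\mathbf u))_{\mathbf u\in G_\lambda}$ on the grid

$$G_\lambda=\Big\{\tfrac{i-1/2}{\lambda}-\tfrac12:\ i=1,\dots,\lambda\Big\}^2 .$$

A classifier $f_n$ is built from the pairs $(g_\lambda(\Phi_i),Y_i)$, and its risk is $R(f_n)=\mathbf P\{f_n(g_\lambda(\Phi))\ne Y\}$. Let

$$\eta(\phi)=\mathbf P\{Y=1\mid\Phi=\phi\},\qquad \eta^{(\lambda)}(\mathbf x)=\mathbf P\{Y=1\mid g_\lambda(\Phi)=\mathbf x\}.$$

We denote by $R^*$ and $R^*_\lambda$ the Bayes risks for predicting $Y$ from $\Phi$ and from $g_\lambda(\Phi)$. Clearly $R^*\le R_\lambda^*$.

Kohler and Walter (2022) assume that $\eta$ is the supremum, over all positions and angles, of a detector applied to a square of width $h$. The detector is a quaternary tree of level $l$ of $(p,C)$-smooth functions. They require

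$$h\le \frac{2^l}{\sqrt2\,\lambda},\tag{1}$$

which says that the tree reaches down to the pixels. Under further assumptions on the lowest level they prove for a CNN classifier

$$R(f_n)-R^*_\lambda\le c(l)\sqrt{\log(\lambda)\,(\log n)^4\,n^{-\frac{2p}{2p+4}}+\epsilon_\lambda},$$

where $\epsilon_\lambda$ is a discretization error. As they point out in their Remark 3, $c(l)$ is polynomial in $2^l$. For fixed $h$ it is therefore polynomial in $\lambda$. This reflects the fact that the tree contains at least of the order of $h^2\lambda^2$ unknown functions.

### 1.2 Main results

We assume that the images are Hölder continuous with exponent $\beta\in(0,1]$, and that below some fixed depth the components do not amplify errors. Set

$$d=\begin{cases}\max\Big\{\dfrac4p,\ \dfrac{2+\beta}{1+\beta}\Big\},&p>1,\\[3mm] \max\Big\{4,\ \dfrac{2+\beta}{\beta}\Big\},&p=1.\end{cases}\tag{2}$$

We show that, up to a power of $\log n$, the minimax excess risk is of order

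$$n^{-\frac1{2+d}}+\lambda^{-\beta},$$

with constants which depend neither on $l$ nor on $\lambda$. This has the following consequences.

- If $1<p\le4(1+\beta)/(2+\beta)$, the first term is $n^{-p/(2p+4)}$. This range contains $1<p\le2$, however small $\beta$ is. The whole hierarchy is then no harder to learn than one of its components.
- For larger $p$ the first term stays at $n^{-(1+\beta)/(4+3\beta)}$.
- For $p=1$ and $\beta<2/3$ it is $n^{-\beta/(2+3\beta)}$. For example, if $\beta=1/10$, then Lipschitz components lead to $n^{-1/23}$, whereas every $p>1$ leads to a rate faster than $n^{-1/6}$.
- The rate is attained by least squares over single sparse CNNs whose architecture refers neither to rotations nor to $l$ or $h$.

### 1.3 Discussion of related results

Hierarchical max-pooling models of fixed level are analyzed in Kohler, Krzyżak and Walter (2020), Kohler and Langer (2020), Walter (2021) and Kohler and Walter (2022). For regression with a fixed number of components, see Bauer and Kohler (2019), Schmidt-Hieber (2020) and Kohler and Langer (2021).

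Nagler and Langer (2026) combine composition with low-dimensional domains of the components, building on Nakada and Imaizumi (2020) among others. Their bound grows exponentially with the depth of the composition. We also use that components act on thin sets. In our model this idea alone leads to $\max\{4/p,1+2/\beta\}$ in place of $d$, which tends to infinity as $\beta\to0$.

For functional covariates, smoothness alone typically yields logarithmic rates (Meister (2016)). Okumoto and Suzuki (2022) obtain polynomial rates for CNNs with infinite-dimensional input when the smoothness increases along the coordinates. Langer and Schmidt-Hieber (2022) study deformed templates, and their bound for CNNs is polynomial in the resolution. Gains from invariance for kernel methods are quantified in Bietti, Venturi and Bruna (2021) and Tahmasebi and Jegelka (2023).

Our proofs borrow several ideas. Approximation by random sampling goes back to Maurey, see Barron (1993), and Barron and Klusowski (2018) sample paths in deep networks. Sampling differences of successive approximations is the multilevel Monte Carlo method of Heinrich (1998) and Giles (2008). Our recursion is modeled on the multilevel Picard scheme for semilinear heat equations of E et al. (2021), which Hutzenthaler et al. (2020) used to construct networks. The new observation is that a smooth non-expansive hierarchy on Hölder images is itself a semilinear equation with a very small nonlinearity.

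That zero padding reveals the position of a pixel was observed by Islam, Jia and Bruce (2020). Interleaving channels at sub-pixel positions appears in Shi et al. (2016). The lower bound uses a variant of Assouad's method, see Tsybakov (2009).

### 1.4 Notation

The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_\infty$ is the maximum or supremum norm. We put $\sigma(z)=\max\{z,0\}$ and $T(z)=\sigma(z)-\sigma(z-1)$, so that $T$ truncates to $[0,1]$. The rotation about the origin by the angle $\alpha$ is $rot^{(\alpha)}$.

Let $p\ge1$ and $q=\lceil p\rceil-1$. A function $g:[0,1]^4\to[0,1]$ is $(p,C)$-smooth if its partial derivatives of order $q$ exist and are Hölder continuous with exponent $p-q$ and constant $C$. Its derivatives up to order $q$ and its Lipschitz constant are then bounded in terms of $p$ and $C$.

The nodes of the quaternary tree are the words $s$ over $\{1,2,3,4\}$. The root is $\emptyset$, the length $|s|$ is the depth of $s$, and the children of $s$ are $s1,\dots,s4$. We write $t\succeq s$ if $t$ equals $s$ or descends from it.

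### 1.5 Outline of the paper

Section 2 describes the model and Section 3 the classifier. The upper and the lower bound are stated in Section 4 and proven in Section 5.

## 2 A rotationally symmetric hierarchical max-pooling model of arbitrary level

Let $0<h\le1/\sqrt2$ and $h/\sqrt2\le b\le1/2$. Put $Q_\emptyset=C_h$, and let $Q_{s1},\dots,Q_{s4}$ be the closed lower left, lower right, upper left and upper right quarters of $Q_s$. The center of $Q_s$ is $\mathbf q_s$. The next definition is that of Kohler and Walter (2022), indexed by words and with the components defined only on the cube where they are used.

**Definition 1.** **a)** A $(p,C)$-smooth *hierarchical model of level $l$* consists of $(p,C)$-smooth functions $g_s:[0,1]^4\to[0,1]$ for $|s|<l$, and of functions $f_s:[0,1]^{C_h}\to[0,1]$ for $|s|=l$, where $f_s(\psi)$ depends only on $\psi|_{Q_s}$. For $|s|<l$ we put

$$f_s=g_s(f_{s1},\dots,f_{s4}).$$

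**b)** The function $\eta$ satisfies the corresponding *rotationally symmetric hierarchical max-pooling model* of width $h$ and border distance $b$ if

$$\eta(\phi)=\sup_{\|\mathbf v\|_\infty\le 1/2-b}\ \sup_{\alpha\in[0,2\pi]}\ f_\emptyset\big(\phi(\mathbf v+rot^{(\alpha)}(\cdot))\big).$$

All components are unknown, and no relation between them is assumed.

## 3 Convolutional neural network image classifiers

The observed image is first resized to a working grid. For $\mathbf x\in[0,1]^{G_\lambda}$ let $\bar\phi_{\mathbf x}$ be its bilinear interpolant, extended to $\mathbb R^2$ by projecting the argument onto the convex hull of $G_\lambda$. For $J\in\mathbb N$ put

$$m=2^J,\qquad I=\{1,\dots,2m^2\}^2,\qquad \mathbf u_{\mathbf i}=\mathbf i/m^2-(1,1)\quad(\mathbf i\in I).$$

The network has the single input channel $o^{(0)}_{\mathbf i,1}=\bar\phi_{\mathbf x}(\mathbf u_{\mathbf i})$. We use dilated filters (cf. Yu and Koltun (2016)) with the offsets

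$$O=\{(0,0)\}\cup\{(\pm2^j,0),(0,\pm2^j):\ j=0,\dots,2J\}.$$

The $L$ convolutional layers have $S$ channels each and use zero padding:

$$o^{(r)}_{\mathbf i,k}=\sigma\Big(\sum_{k'}\ \sum_{\mathbf j\in O:\ \mathbf i+\mathbf j\in I}w^{(r)}_{\mathbf j,k',k}\,o^{(r-1)}_{\mathbf i+\mathbf j,k'}+w^{(r)}_k\Big).$$

Global max-pooling gives the output

$$F(\mathbf x)=T\Big(\max_{\mathbf i\in I}\sum_kw_k\,o^{(L)}_{\mathbf i,k}\Big).$$

Let $\mathcal F(J,L,S,W)$ be the class of these functions with at most $S$ nonzero parameters, all in $[-W,W]$. The parameter set is compact, so we can define

$$\eta_n\in\arg\min_{F\in\mathcal F(J,L,S,W)}\frac1n\sum_{i=1}^n|Y_i-F(g_\lambda(\Phi_i))|^2,\qquad f_n=\mathbb 1_{\{\eta_n\ge1/2\}}.\tag{3}$$

## 4 Main result

Fix $p\ge1$, $C\ge1$, $\beta\in(0,1]$, $H>0$ and $l_0\in\mathbb N_0$.

**Assumption A.** For $l_0\le|s|<l$ we have $|g_s(\mathbf y)-g_s(\mathbf y')|\le\|\mathbf y-\mathbf y'\|_\infty$. For $|s|=l$ we have $|f_s(\psi)-f_s(\psi')|\le\sup_{Q_s}|\psi-\psi'|$.

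**Assumption B.** Almost surely, $|\Phi(\mathbf u)-\Phi(\mathbf u')|\le H\|\mathbf u-\mathbf u'\|^\beta$ for all $\mathbf u,\mathbf u'\in C_1$.

Let $\mathcal P(l,h,b)$ be the set of distributions of $(\Phi,Y)$ for which Assumption B holds and $\eta$ satisfies Definition 1 with Assumption A.

**Remark 1.** Weighted means, soft maxima and soft minima are non-expansive, and the top $l_0$ levels are not restricted. For $p>1$ the Lipschitz constant $1$ cannot be replaced by any larger number. To see this, take $g_s(\mathbf y)=y_1-\delta\sin(2\pi y_1)$ with small $\delta>0$. Its iterates drive $[0,1/2)$ to $0$ and $(1/2,1]$ to $1$. Let the lowest level map the constant image $i/N$ to $1/2\pm1/(2N)$, with arbitrary signs. As $l\to\infty$ we obtain every labeling of these $N$ images. Since $N$ is arbitrary, no classifier is consistent uniformly in $l$.

**Theorem 1.** *There are constants $c_1,c_2,c_3>0$, depending only on $p,C,\beta,H,l_0$, with the following property. Let $n\ge2$, let $d$ be given by (2), and define $f_n$ by (3) with*

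$$J=\Big\lceil\frac{\log_2n}{\beta(2+d)}\Big\rceil,\qquad L=\lceil(\log n)^{c_1}\rceil,\qquad S=L^2\big\lceil n^{\frac d{2+d}}\big\rceil,\qquad W=n^{c_1}.$$

*Then for all $\lambda,l,h,b$ satisfying (1),*

$$\sup_{\mathcal P(l,h,b)}\big(R(f_n)-R^*\big)\le c_2\Big((\log n)^{c_3}\,n^{-\frac1{2+d}}+\lambda^{-\beta}\Big).$$

**Theorem 2.** *There is a constant $c_4>0$, depending only on $p,\beta,H,h$, such that for all $n$, all $b$ and all $\lambda,l\ge2$ satisfying (1),*

$$\inf_{f_n}\ \sup_{\mathcal P(l,h,b)}\big(R(f_n)-R_\lambda^*\big)\ge c_4\Big(n^{-\frac1{2+d}}+\lambda^{-\beta}\Big),$$

*where the infimum is over all classifiers.*

Since $R^*\le R^*_\lambda$, both theorems hold for both notions of excess risk.

**Remark 2.** The usual route through uniform approximation is closed here. For every $p$, the a posteriori probabilities of all levels have $\varepsilon$-entropy at least of order $\varepsilon^{-1-2/\beta}$ in the supremum norm over Hölder images (see the end of Section 5.3). For $\varepsilon=n^{-1/(2+d)}$, the networks in Theorem 1 have entropy at most $\varepsilon^{-d}$ up to logarithms. We have $d<1+2/\beta$, for instance, whenever $p>4/3$. Our approximating network therefore depends on the distribution of $\Phi$ and may fail on an event of small probability.

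**Remark 3.** Kohler and Walter (2022) use one CNN for each of about $2^l$ orientations. On the basis of their experiments they suggest that sharing weights between orientations might improve the rate. By Theorems 1 and 2, no classifier improves on one ordinary sparse CNN by more than a logarithmic factor in our class. The reason is Lemma 5: on a fine grid, weight sharing between positions can act as weight sharing between orientations.

**Remark 4.** The results have some limitations. They concern global minimizers of the empirical risk, and our $c_3$ tends to infinity as $p\downarrow1$ or $\beta\downarrow0$. Moreover, we do not impose Assumption 1 of Kohler and Walter (2022), that the lowest level acts $(p,C)$-smoothly on constant images. The lower bounds $n^{-p/(2p+4)}$ and $\lambda^{-\beta}$ use only point evaluations at that level. The remaining lower bounds use that it is merely Lipschitz.

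## 5 Proofs

In Sections 5.1 and 5.2, $c$ denotes positive constants which depend only on $p,C,\beta,H,l_0$ and may change from line to line. We assume that $J$ exceeds such a constant, and we put

$$\varepsilon=2^{-\beta J},\qquad\omega_s=16H\,2^{-\beta|s|}.$$

### 5.1 An approximation result

**Lemma 1.** *Assume (1), and let $L\ge J^c$, $S\ge LJ^c\varepsilon^{-d}$ and $W\ge2^{cJ}$ with $c$ sufficiently large. For every distribution in $\mathcal P(l,h,b)$ there is an $F\in\mathcal F(J,L,S,W)$ with*

$$\mathbf E|F(g_\lambda(\Phi))-\eta(\Phi)|^2\le c\,(\varepsilon^2+\lambda^{-2\beta}).$$

The proof, given at the end of this subsection, has three parts. We cut the hierarchy at depth $J$, compress the remaining tree, and evaluate the compressed tree in all positions and orientations by one CNN.

**Definition 2.** A *discretized hierarchical model* consists of $1$-Lipschitz functions $\gamma_s:[0,1]\to[0,1]$ for $|s|=J$, and of $(p,C)$-smooth functions $g_s:[0,1]^4\to[0,1]$ for $|s|<J$ which are non-expansive in $\|\cdot\|_\infty$ if $|s|\ge l_0$. For $x=(x_s)_{|s|\le J}$ with entries in $[0,1]$ put

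$$y_s(x)=\gamma_s(x_s)\quad(|s|=J),\qquad y_s=g_s(y_{s1},\dots,y_{s4})\quad(|s|<J).$$

We denote by $\mathcal X$ the set of $x$ with $|x_t-x_s|\le\omega_s$ whenever $t\succeq s$.

For $|s|<J$ define recursively $\Gamma_s=(\gamma_{s1},\dots,\gamma_{s4})$ and $\gamma_s=g_s\circ\Gamma_s$. Thus $\gamma_s(z)$ is the response of node $s$ to the constant gray value $z$. By induction, for $|s|\ge l_0$ the function $\gamma_s$ is $1$-Lipschitz and

$$|y_s(x)-\gamma_s(z)|\le\max_{t\succeq s}|x_t-z|.\tag{4}$$

The top $l_0$ levels amplify errors by at most a factor $c$.

We now assign an orientation to each pixel $\mathbf i=(i_1,i_2)$, namely $\alpha_{\mathbf i}=2\pi i_1/m$. Let $\mathbf n_s(\mathbf i)\in\mathbb Z^2$ be obtained by computing $m\cdot rot^{(\alpha_{\mathbf i})}(\mathbf q_s)$ from $i_1\bmod m$ to within $1/2$, using truncated Taylor series, and rounding. Then

$$\|\mathbf n_s(\mathbf i)/m-rot^{(\alpha_{\mathbf i})}(\mathbf q_s)\|_\infty\le1/m.\tag{5}$$

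Given $cJ$ binary digits of $\mathbf q_s$, this computation takes at most $J^c$ bit operations.

Call $\mathbf i$ *active* if $\|\mathbf u_{\mathbf i}\|_\infty\le1/2-b+1/m$. Since $\|\mathbf q_s\|\le b$, we have $\mathbf i+m\mathbf n_s(\mathbf i)\in I$ for active $\mathbf i$. With $\bar\phi=\bar\phi_{g_\lambda(\phi)}$ we put

$$x^{\mathbf i}_s(\phi)=\bar\phi\big(\mathbf u_{\mathbf i}+\mathbf n_s(\mathbf i)/m\big)=o^{(0)}_{\mathbf i+m\mathbf n_s(\mathbf i),1}.$$

**Lemma 2.** *Let $\eta$ satisfy Definition 1, Assumption A and (1). There is a discretized hierarchical model such that, for every $\phi$ satisfying the Hölder condition of Assumption B, we have $x^{\mathbf i}(\phi)\in\mathcal X$ for all active $\mathbf i$, and*

$$\Big|\max_{\mathbf i\text{ active}}y_\emptyset(x^{\mathbf i}(\phi))-\eta(\phi)\Big|\le c\,(\varepsilon+\lambda^{-\beta}).$$

**Proof.** We have $|\bar\phi-\phi|\le\sqrt2H\lambda^{-\beta}$ on $C_1$, and $\bar\phi$ has Lipschitz constant $\sqrt2H\lambda^{1-\beta}$. Use the first fact for distances above $1/\lambda$ and the second for smaller distances. It follows that $\bar\phi$ is $\beta$-Hölder with constant $4H$ on the convex hull of $G_\lambda$, and hence on $\mathbb R^2$. By (5), the points at which $x_s^{\mathbf i}$ and $x^{\mathbf i}_t$ are read have distance at most $4\cdot2^{-|s|}$ if $t\succeq s$. Hence $x^{\mathbf i}(\phi)\in\mathcal X$.

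If $l\ge J$, keep the $g_s$ with $|s|<J$, and put $\gamma_s(z)=f_s(z\cdot1)$ for $|s|=J$. If $l<J$, extend the tree below each node $s$ of depth $l$ by the components $g_t(\mathbf y)=y_1$, and put $\gamma_t(z)=f_s(z\cdot 1)$ for $t\succeq s$, $|t|=J$. In both cases, each node $s$ of depth $\min\{l,J\}$ satisfies $y_s(x)=f_s(x_t\cdot1)$ for some $t\succeq s$, and $f_s$ is non-expansive for the supremum norm on $Q_s$.

Say that $\mathbf i$ matches $(\mathbf v,\alpha)$ if $\|\mathbf u_{\mathbf i}-\mathbf v\|_\infty\le1/m$ and $\alpha_{\mathbf i}$ is within $2\pi/m$ of $\alpha$ modulo $2\pi$. Every active pixel matches some pair $(\mathbf v,\alpha)$ from Definition 1. Conversely, every such pair is matched by an active pixel, because the first condition admits at least $m$ consecutive values of $i_1$.

For a match, put $\psi=\phi(\mathbf v+rot^{(\alpha)}(\cdot))$. With $s$ and $t$ as above, (5) and (1) give

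$$|f_s(\psi)-y_s(x^{\mathbf i})|\le\sup_{Q_s}|\psi-x_t^{\mathbf i}|\le c\big((h2^{-|s|})^\beta+m^{-\beta}+\lambda^{-\beta}\big)\le c\,(\varepsilon+\lambda^{-\beta}).$$

This bound passes to the root up to a factor $c$. Taking suprema proves the lemma. $\Box$

A *circuit* is a finite sequence of units. Each unit computes an affine function of the input variables and of earlier units, possibly followed by $\sigma$. The *size* of a circuit is its number of nonzero coefficients, and its *depth* is the length of the longest chain of units.

**Lemma 3.** *Let $0<a\le1/2$.*

**a)** *Let $g$ be $(p,C)$-smooth, and let $M\subseteq[0,1]^4$ be covered by $N$ cubes of side $a^{1/p}$. Then $g$ can be approximated on $M$ within $a$ by a circuit of size at most $cN\log(1/a)$ and depth at most $c\log(1/a)$, with coefficients bounded by $c/a$.*

**b)** *A $1$-Lipschitz function $[0,1]\to[0,1]$ can be approximated within $a$ by a circuit of size at most $c/a$ and depth $2$, with coefficients bounded by $c$.*

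**Proof.** Part b) is piecewise linear interpolation. For a) we follow the proof of Theorem 1 in Yarotsky (2017). Combine the Taylor polynomials of $g$ at the points of a grid of mesh $a^{1/p}/c$ by tensor products of hat functions. This approximates $g$ within $a/2$. Keep only the at most $cN$ terms whose support meets $M$. Each of them is a sum of boundedly many products of boundedly many bounded factors.

By Proposition 3 of Yarotsky (2017), multiplication on a bounded square can be approximated within $\delta$ by a circuit of size and depth $O(\log(1/\delta))$ which returns $0$ if one factor is $0$. The coefficients of that circuit are bounded. Use it with $\delta=a/c$. Each term still vanishes outside its support, and at each point at most $16$ terms are nonzero. $\Box$

For $l_0\le|s|<J$ we apply part a) on the tube

$$M_s=\{\mathbf y\in[0,1]^4:\ \|\mathbf y-\Gamma_s(z)\|_\infty\le4\omega_s\text{ for some }z\in[0,1]\}.$$

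With $w=\max\{a^{1/p},\omega_s\}$, this tube is covered by $c/w$ cubes of side $9w$. Hence we may take

$$N\le c\,w^3a^{-4/p}\le c\,\big(a^{-1}+\omega_s^3a^{-4/p}\big).\tag{6}$$

The next lemma is the core of the article. The tree has $4^J=\varepsilon^{-2/\beta}$ leaves, and for $p>1$ the circuit may be much smaller than this.

**Lemma 4.** *For every discretized hierarchical model and every probability measure $\mu$ on $\mathcal X$ there is a $[0,1]$-valued circuit $\hat y$ of size at most $J^c\varepsilon^{-d}$ and depth at most $J^c$, with coefficients bounded by $2^{cJ}$, such that*

$$\mu\{x:\ |\hat y(x)-y_\emptyset(x)|>\varepsilon\}\le2^{-7J}.$$

**Proof.** Let $K$ be the smallest integer with $2^{-K}\le\varepsilon/J^2$.

First let $p=1$. Replace all components by the circuits of Lemma 3 with $a=2^{-K}$, each followed by $T$. For $g_s$ use $M=M_s$ if $|s|\ge l_0$, and $M=[0,1]^4$ otherwise. By induction from the leaves, the error at a node $s$ with $|s|\ge l_0$ is at most $(J-|s|+1)a\le\omega_s$. Indeed, by (4) this bound keeps the arguments of the next component inside its tube. The error at the root is at most $cJa\le\varepsilon$. By (6) the size is at most

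$$J^c\sum_{j=0}^J4^j\big(\varepsilon^{-1}+2^{-3\beta j}\varepsilon^{-4}\big)\le J^c\big(\varepsilon^{-4}+\varepsilon^{-1-2/\beta}\big).$$

From now on let $p>1$. We proceed in five steps.

*Step 1: Linearization.* Let $j_0$ be the smallest depth at which $\omega_s^{\min\{p-1,1\}}\le J^{-12}$, and let $\bar\omega$ be the value of $\omega_s$ at that depth. Then

$$l_0\le j_0<J,\qquad 4^{j_0}\le J^c,\qquad J^{-c}\le\bar\omega\le1/2 .$$

In Steps 1 to 4 we fix a node $s_0$ of depth $j_0$ and a gray value $z\in[0,1]$. We consider only nodes $s\succeq s_0$ and inputs in

$$\mathcal X_0=\{x\in\mathcal X:\ |x_{s_0}-z|\le\bar\omega\}.$$

For $|s|<J$ write $\mathbf y_s=(y_{s1},\dots,y_{s4})$. By (4),

$$\|\mathbf y_s-\Gamma_s(x_s)\|_\infty\le\omega_s,\qquad\|\mathbf y_s-\Gamma_s(z)\|_\infty\le2\bar\omega.\tag{7}$$

Put $\kappa_s=\nabla g_s(\Gamma_s(z))$ and $\rho_s(\mathbf y)=g_s(\mathbf y)-\kappa_s\cdot\mathbf y$. The vector $\kappa_s$ does not depend on $x$, and $\sum_i|\kappa_{s,i}|\le1$ because $g_s$ is non-expansive. Since $\nabla g_s$ is Hölder continuous with exponent $\min\{p-1,1\}$, we have, with respect to $\|\cdot\|_\infty$,

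$$\rho_s\text{ is }J^{-11}\text{-Lipschitz on }\{\mathbf y\in[0,1]^4:\ \|\mathbf y-\Gamma_s(z)\|_\infty\le5\bar\omega\}.\tag{8}$$

Let $e_s=y_s-\gamma_s(x_s)$, and for $|s|<J$ let

$$r_s=e_s-\sum_i\kappa_{s,i}e_{si}=\rho_s(\mathbf y_s)+\sum_i\kappa_{s,i}\gamma_{si}(x_{si})-\gamma_s(x_s).\tag{9}$$

By (4), $|e_s|\le\omega_s$ and $|r_s|\le2\omega_s$. Moreover $e_s=0$ for $|s|=J$. Define $\kappa(s,s)=1$ and $\kappa(s,ti)=\kappa(s,t)\kappa_{t,i}$. Iterating (9) gives

$$e_s=\sum_{t\succeq s,\ |t|<J}\kappa(s,t)\,r_t,\qquad\text{where}\quad\sum_{t\succeq s,\ |t|=|s|+i}|\kappa(s,t)|\le1\quad\text{for each }i.\tag{10}$$

We estimate this sum by sampling. A summand $r_t$ depends on the unknown values $e_{ti}$, but by (8) it needs them only with much lower accuracy.

*Step 2: The recursion.* Choose the integer $\nu$ with $2J\le2^\nu<4J$. Then $K+\nu\le2J$. Put

$$N(s,k)=\omega_s^{d-1}2^{kd}.$$

By induction on $k\le K$ we construct measurable sets $\mathcal X_0\supseteq\mathcal X_1\supseteq\dots\supseteq\mathcal X_K$ and circuits $\hat e_{s,k}$ such that

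$$|\hat e_{s,k}-e_s|\le\min\{2^{-k},2\omega_s\}\ \text{ on }\mathcal X_k,\qquad\operatorname{size}(\hat e_{s,k})\le J^{11}N(s,k).\tag{11}$$

Here $\mathcal X_k=\mathcal X_0$ for $k<0$. Call $(s,k)$ *trivial* if $|s|=J$ or $2^{-k}\ge2\omega_s$. For trivial pairs put $\hat e_{s,k}=0$ and $\hat r_{s,k}=0$. Then (11) holds. This covers all $k\le0$.

Now let $k\ge1$, and suppose that the construction is complete for all smaller indices. For a nontrivial pair $(t,j)$ with $j\le k+\nu$, let $\tilde g_t,\tilde\gamma_t,\tilde\gamma_{ti}$ be the circuits of Lemma 3 with $a=2^{-j-3}$ and $M=M_t$. Define $\tilde{\mathbf y}=(\tilde y_1,\dots,\tilde y_4)$ and $\hat r_{t,j}$ by

$$\tilde y_i=T\big(\tilde\gamma_{ti}(x_{ti})+\hat e_{ti,\,j-10\nu}\big),$$

$$\hat r_{t,j}=\tilde g_t(\tilde{\mathbf y})-\kappa_t\cdot\tilde{\mathbf y}+\sum_i\kappa_{t,i}\tilde\gamma_{ti}(x_{ti})-\tilde\gamma_t(x_t).$$

Since $j-10\nu<k$, this uses only circuits already constructed. On $\mathcal X_{k-1}$, (11) gives

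$$\|\tilde{\mathbf y}-\mathbf y_t\|_\infty\le\min\{2^{10\nu+1-j},\,3\omega_t\}.$$

By (7), $\tilde{\mathbf y}$ lies in $M_t$, and both $\tilde{\mathbf y}$ and $\mathbf y_t$ lie in the set in (8). Hence

$$|\hat r_{t,j}-r_t|\le3\cdot2^{-j-3}+J^{-11}2^{10\nu+1-j}\le2^{-j}\quad\text{on }\mathcal X_{k-1}.\tag{12}$$

The bound $2^{-j}$ also holds for trivial pairs with $|t|<J$, because $|r_t|\le2\omega_t$.

Let $(s,k)$ be nontrivial. In what follows, sums over $(t,j)$ run over the nontrivial pairs with $t\succeq s$, $j\le k+\nu$ and $\kappa(s,t)\ne0$. Let $\zeta_{t,j}$ be independent Bernoulli variables with means

$$\pi_{t,j}=\min\big\{1,\ J^4\,|\kappa(s,t)|\,4^{k-j}\big\},$$

and put

$$\hat e_{s,k}=\sum_{(t,j)}\kappa(s,t)\,\frac{\zeta_{t,j}}{\pi_{t,j}}\,\big(\hat r_{t,j}-\hat r_{t,j-1}\big).$$

Only the terms with $\zeta_{t,j}=1$ are built into the circuit. Steps 3 and 4 show that some realization satisfies (11).

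*Step 3: The error.* Fix $x\in\mathcal X_{k-1}$. The expectation of $\hat e_{s,k}$ telescopes to $\sum_t\kappa(s,t)\hat r_{t,k+\nu}$. By (10) and (12), it differs from $e_s$ by at most $J2^{-k-\nu}\le2^{-k-1}$.

By (12) we have $|\hat r_{t,j}-\hat r_{t,j-1}|\le3\cdot2^{-j}$. The terms with $\pi_{t,j}=1$ are not random. Every other term deviates from its mean by at most

$$3J^{-4}2^{j-2k}\le12J^{-3}2^{-k},$$

and has variance at most $9J^{-4}|\kappa(s,t)|4^{-k}$. There are at most $J$ depths and $2J$ values of $j$, so by (10) the total variance is at most $18J^{-2}4^{-k}$. Bernstein's inequality yields

$$\mathbf P\{|\hat e_{s,k}(x)-e_s(x)|>2^{-k}\}\le2\exp(-J^2/c).\tag{13}$$

*Step 4: The size.* For nontrivial $(t,j)$ we have $a=2^{-j-3}\le\omega_t\le1$. Since $d\ge\max\{1,4/p\}$ and $3-4/p\ge-1$,

$$a^{-1}+\omega_t^3a^{-4/p}\le2\,\omega_t^{-1}(\omega_t/a)^d\le cN(t,j).$$

By Lemma 3, (6), (11) and $2^{10\nu}\ge J^{10}$, we obtain

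$$\operatorname{size}(\hat r_{t,j})\le cJN(t,j)+4J^{11}2^{-10\nu}N(t,j)\le cJN(t,j).$$

The expected size of $\hat e_{s,k}$ is therefore at most $cJ\sum_{(t,j)}\pi_{t,j}N(t,j)$. We fix $j$ and sum over the nodes $t$ of depth $|s|+i$.

If $d\le2$, we use $\min\{1,u\}\le u^{d/2}$. Hölder's inequality and (10) give $\sum_t|\kappa(s,t)|^{d/2}\le2^{i(2-d)}$. Hence

$$\sum_t\pi_{t,j}N(t,j)\le J^4\,2^{i(2-d)}\,2^{-i\beta(d-1)}N(s,k)\le J^4N(s,k).$$

The last inequality is exactly the condition $d\ge(2+\beta)/(1+\beta)$.

If $d>2$, we use $\min\{1,u\}\le u$. Since $d\le4$ and $j-k\le\nu$,

$$\sum_t\pi_{t,j}N(t,j)\le J^4\,2^{(j-k)(d-2)}N(s,k)\le16J^6N(s,k).$$

Summing over $i$ and $j$, we see that the expected size is at most $cJ^9N(s,k)$. The constant does not depend on $k$.

By (13) and Fubini's theorem, the subset of $\mathcal X_{k-1}$ on which $|\hat e_{s,k}-e_s|>2^{-k}$ has expected $\mu$-measure at most $2\exp(-J^2/c)$. By Markov's inequality there is a realization for which both the size and this measure are at most three times the stated bounds. We fix such a realization for every $s$, and obtain $\mathcal X_k$ by removing the exceptional sets from $\mathcal X_{k-1}$. Since $3cJ^9\le J^{11}$, (11) holds and the induction is complete.

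Altogether,

$$\mu(\mathcal X_0\setminus\mathcal X_K)\le6K4^J\exp(-J^2/c).\tag{14}$$

Each induction step adds at most $cJ$ to the depth. The coefficients $\kappa(s,t)/\pi_{t,j}$ are bounded by $4^\nu$, and those from Lemma 3 by $2^{cJ}$.

*Step 5: Assembling the tree.* Let $\tilde\gamma_{s_0}$ approximate $\gamma_{s_0}$ within $2^{-K}$. The circuit

$$\hat y^{(z)}=T\big(\tilde\gamma_{s_0}(x_{s_0})+\hat e_{s_0,K}\big)$$

has size at most $J^c\varepsilon^{-d}$ and is within $2^{1-K}$ of $y_{s_0}$ on $\mathcal X_K$.

Let $z$ run through the multiples of $1/\lceil1/\bar\omega\rceil$ in $[0,1]$, and let $\chi_z$ be the corresponding hat functions. Put

$$\hat y_{s_0}=\max_z\ \min\{\hat y^{(z)},\,2\chi_z(x_{s_0})\}.$$

If $\chi_z(x_{s_0})>0$, then $|x_{s_0}-z|\le\bar\omega$. Moreover, $2\chi_z(x_{s_0})\ge1$ for some $z$. Hence $|\hat y_{s_0}-y_{s_0}|\le2^{1-K}$ outside the exceptional sets in (14). There are at most $J^c$ pairs $(s_0,z)$, so the union of all exceptional sets has measure at most $2^{-7J}$.

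Finally, replace the at most $J^c$ functions $g_s$ with $|s|<j_0$ by the circuits of Lemma 3 with $M=[0,1]^4$ and $a=2^{-K}$, each followed by $T$. This adds at most $J^c\varepsilon^{-4/p}$ to the size. The error at the root is at most $cJ2^{-K}\le\varepsilon$. $\Box$

Next we show that a single copy of a circuit can serve all orientations.

**Lemma 5.** *Let $\hat y$ be any $[0,1]$-valued circuit in the variables $(x_s)_{|s|\le J}$, of size at most $S_0\ge1$ and depth $L_0$, with coefficients bounded by $W\ge2^{cJ}$. If $L\ge L_0+J^c$ and $S\ge LJ^cS_0$, then some $F\in\mathcal F(J,L,S,W)$ satisfies*

$$F(g_\lambda(\phi))=\max_{\mathbf i\text{ active}}\hat y(x^{\mathbf i}(\phi))\quad\text{for all }\phi.$$

**Proof.** We describe a circuit which is run at every pixel. Its units may read values at offsets from $O$, and values outside $I$ are read as $0$.

*Position.* Start with the constant $v_0=1$ and put

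$$v_{j+1}(\mathbf i)=v_j(\mathbf i)+v_j(\mathbf i-(2^j,0)).$$

By zero padding, $v_j(\mathbf i)=\min\{i_1,2^j\}$, so $v_{2J+1}(\mathbf i)=i_1$. We compute $i_2$ in the same way. The digit of weight $2^j$ of an integer $0\le v<2^{j+1}$ is $\sigma(v-2^j+1)-\sigma(v-2^j)$. Subtracting digits successively gives the binary expansion of $i_1$.

*Control bits.* Let $x_s$ be one of the at most $S_0$ variables which $\hat y$ uses. Expanding the positive and negative parts of both coordinates in binary, write

$$m\,\mathbf n_s(\mathbf i)=\sum_{j=1}^{4J}b_j(\mathbf i)\,\mathbf d_j,\qquad b_j(\mathbf i)\in\{0,1\}.$$

Here the $\mathbf d_j\in O$ are the vectors $(\pm m2^k,0)$ and $(0,\pm m2^k)$ with $0\le k<J$. The bits $b_j$ are computed from $i_1\bmod m$ in time $J^c$, hence by a Boolean circuit of size $J^c$. Its gates are realized by $1-u$ and $\sigma(u+u'-1)$.

*Transport.* Put $a_0(\mathbf i)=o^{(0)}_{\mathbf i,1}\in[0,1]$ and

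$$a_j(\mathbf i)=\sigma\big(a_{j-1}(\mathbf i)-b_j(\mathbf i)\big)+\sigma\big(a_{j-1}(\mathbf i+\mathbf d_j)+b_j(\mathbf i)-1\big)=a_{j-1}\big(\mathbf i+b_j(\mathbf i)\mathbf d_j\big).$$

All $\mathbf d_j$ are multiples of $m$, so these shifts do not change the control bits. For active $\mathbf i$, all intermediate pixels lie in the rectangle spanned by $\mathbf i$ and $\mathbf i+m\mathbf n_s(\mathbf i)$, which is contained in $I$. Therefore $a_{4J}(\mathbf i)=x_s^{\mathbf i}(\phi)$.

*Output.* There is an integer $B$ such that $\mathbf i$ is active if and only if $|i_k-m^2|\le B$ for $k=1,2$. Apply $\hat y$ to the transported values and output

$$\sigma\Big(\hat y-\sum_{k=1}^2\big(\sigma(i_k-m^2-B)+\sigma(m^2-i_k-B)\big)\Big).$$

This equals $\hat y(x^{\mathbf i}(\phi))$ at active pixels and $0$ elsewhere.

The whole circuit has size at most $J^cS_0$ and depth at most $L_0+J^c$. Store the positive and negative parts of each unit in two channels, and copy them from layer to layer. This multiplies the number of nonzero parameters by at most $cL$. $\Box$

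**Proof of Lemma 1.** Take the discretized model of Lemma 2. Let $\mu$ be the distribution of $x^{\mathbf i}(\Phi)$, where $\mathbf i$ is uniform on the active pixels and independent of $\Phi$. Take $\hat y$ from Lemma 4 and $F$ from Lemma 5.

There are at most $4m^4$ active pixels. Hence, outside an event of probability at most $4m^42^{-7J}\le4\varepsilon^2$, the error of $\hat y$ is at most $\varepsilon$ at all of them simultaneously. In that case Lemma 2 gives $|F(g_\lambda(\Phi))-\eta(\Phi)|\le c(\varepsilon+\lambda^{-\beta})$. On the exceptional event the error is at most $1$. $\Box$

### 5.2 Proof of Theorem 1

By increasing $c_2$ we may assume that $n$ is large. Then $\varepsilon$ is of order $n^{-1/(2+d)}$, and Lemma 1 applies to $\mathcal F=\mathcal F(J,L,S,W)$ if $c_1$ is large enough.

Consider two networks whose parameters are supported on the same $S$ positions and differ by at most $\delta$. By induction, the values in layer $r$ are bounded by $(SW)^r$ and differ by at most $r\delta(SW)^r$. So the outputs differ by at most $(L+1)\delta(SW)^{L+1}$. There are at most $n^{cS}$ supports. Hence $\mathcal F$ has an $n^{-2}$-cover in the supremum norm whose cardinality $\mathcal N$ satisfies

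$$\log\mathcal N\le cSL\log n.$$

The standard bound for least squares estimates (Lemma 6 in the supplement of Kohler and Walter (2022)) states for a $[0,1]$-valued class, with $\mathbf X=g_\lambda(\Phi)$, that

$$\mathbf E|\eta_n(\mathbf X)-\eta^{(\lambda)}(\mathbf X)|^2\le\frac{c(\log n)^2(1+\log\mathcal N)}n+2\inf_{F\in\mathcal F}\mathbf E|F(\mathbf X)-\eta^{(\lambda)}(\mathbf X)|^2 .$$

Since $\eta^{(\lambda)}(\mathbf X)=\mathbf E\{\eta(\Phi)\mid\mathbf X\}$, every $F$ satisfies

$$\mathbf E|F(\mathbf X)-\eta(\Phi)|^2=\mathbf E|F(\mathbf X)-\eta^{(\lambda)}(\mathbf X)|^2+\mathbf E|\eta^{(\lambda)}(\mathbf X)-\eta(\Phi)|^2 .$$

Together with Lemma 1 this gives

$$\mathbf E|\eta_n(\mathbf X)-\eta(\Phi)|^2\le c\big((\log n)^cn^{-\frac2{2+d}}+\lambda^{-2\beta}\big).$$

The theorem follows from the plug-in inequality $R(f_n)-R^*\le2\,\mathbf E|\eta_n(\mathbf X)-\eta(\Phi)|$ and the Cauchy–Schwarz inequality. $\Box$

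### 5.3 Proof of Theorem 2

In this subsection the constants implied by $\asymp$ and $\gtrsim$ depend only on $p,\beta,H,h$.

**Lemma 6.** *Let $N,M\in\mathbb N$. Let $\Xi=\{-1,1\}^M$, or let $M=1$ and $\Xi=\{1\}$. Assume*

$$0<\rho\le\frac1{4\sqrt M}\qquad\text{and}\qquad n\rho^2\le\frac{NM}{3000}.\tag{15}$$

*Suppose that for each $\theta\in\{-1,1\}^{N\times M}$ there is a distribution under which $g_\lambda(\Phi)$ is uniform on distinct points $\mathbf x_{i,\xi}$ $(i\le N,\ \xi\in\Xi)$ not depending on $\theta$, and*

$$\eta^{(\lambda)}(\mathbf x_{i,\xi})=\frac12+\frac\rho{\sqrt M}\sum_{s=1}^M\theta_{i,s}\xi_s .$$

*Then every classifier has $R(f_n)-R_\lambda^*\ge\rho/4$ for one of these distributions.*

**Proof.** Choose $\theta$ uniformly at random, and put $\mathbf X=g_\lambda(\Phi)$ and $\Delta=\eta^{(\lambda)}(\mathbf X)-1/2$. The mean excess risk is

$$\mathbf E|\Delta|-\mathbf E\{\Delta\,(2f_n(\mathbf X)-1)\}.$$

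Since $\mathbf E\Delta^2=\rho^2$ and $\mathbf E\Delta^4\le3\rho^4$, Hölder's inequality gives $\mathbf E|\Delta|\ge\rho/\sqrt3$.

Let $\bar\theta_{i,s}$ be the conditional mean of $\theta_{i,s}$ given the sample. Then $\mathbf E|\bar\theta_{i,s}|$ is the total variation distance between the laws of the sample given $\theta_{i,s}=1$ and given $\theta_{i,s}=-1$. All class probabilities lie in $[1/4,3/4]$. So flipping one sign produces a Kullback–Leibler divergence of at most

$$\frac nN\cdot\frac{16}3\cdot\frac{4\rho^2}M\le\frac1{128}.$$

Convexity and Pinsker's inequality give $\mathbf E\bar\theta_{i,s}^2\le\mathbf E|\bar\theta_{i,s}|\le1/16$. The $\xi_s$ are orthonormal, and $\mathbf X$ is independent of $\theta$ and the sample. Hence the conditional mean of $\Delta$ given $\mathbf X$ and the sample has second moment at most $\rho^2/16$. The mean excess risk is thus at least $\rho/\sqrt3-\rho/4\ge\rho/4$. $\Box$

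To control the supremum over positions and angles, we mark every image with two cusps. Put

$$r=h/4,\qquad A=\min\{H/3,1/4\},\qquad k_\delta(\mathbf u)=\max\{\delta^\beta-\|\mathbf u\|^\beta,0\}.$$

Let $\mathbf u_0$ be the lower left point of $G_\lambda$. Since $\lambda\ge2$, both of its coordinates are smaller than $-r$. We use the images

$$\phi(\mathbf u)=\tfrac12+Ak_r(\mathbf u-\mathbf q_2)-Ak_r(\mathbf u-\mathbf q_3)+\psi(\mathbf u),\tag{16}$$

where

$$\psi(\mathbf u)=x+\tfrac A{16}\,\tau\,k_r(\mathbf u-\mathbf u_0)+\tfrac A{32}\sum_s\xi_s\,k_\delta(\mathbf u-\mathbf w_s).$$

Here $x\in[0,1/8]$, $\tau\in[0,1]$ and $\xi_s\in[-1,1]$, and the open discs of radius $\delta$ around the points $\mathbf w_s$ are disjoint and contained in $Q_4$. With $a=A\delta^\beta/32$ we have

$$\phi(\mathbf w_s)=\tfrac12+x+a\xi_s .$$

The parameter $\tau$ changes the pixel $\phi(\mathbf u_0)$ but not the image on $Q_4$. For finitely many images we can therefore choose the values of $\tau$ so that the observed images are distinct.

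Let $\mathbf w\in Q_t$, and let $\gamma:[0,1]\to[0,1]$ be $1$-Lipschitz. Then $\phi\mapsto\gamma(\phi(\mathbf w))$ can be realized as $f_t$: use coordinate projections along a path to a lowest square containing $\mathbf w$. Non-expansive affine maps $[0,1]^4\to[0,1]$ are admissible components for every $p$, and the maximum is admiss for $p=1$.

**Lemma 7.** *The images (16) are $[0,1]$-valued and satisfy the Hölder condition of Assumption B. Let $f_4$ be built from non-expansive components as in Definition 1. Then there is an $\eta$ satisfying Definition 1 and Assumption A such that, for all images (16),*

$$\eta(\phi)=\tfrac12+\tfrac1{48}\big(f_4(\phi)-\tfrac12\big).$$

**Proof.** We have $|\psi|\le1/4$ and $\psi(\mathbf q_2)=\psi(\mathbf q_3)$. Moreover,

$$|\psi(\mathbf u)-\psi(\mathbf u')|\le\tfrac A8\min\{\|\mathbf u-\mathbf u'\|,r\}^\beta,\qquad|\phi(\mathbf u)-\phi(\mathbf u')|\le3A\min\{\|\mathbf u-\mathbf u'\|,r\}^\beta .$$

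This proves the first statement. Choose $f_1$ constant, $f_2(\phi)=\phi(\mathbf q_2)$, $f_3(\phi)=\phi(\mathbf q_3)$ and

$$g_\emptyset(\mathbf y)=\tfrac12+\tfrac14\big(y_2-y_3-2Ar^\beta\big)+\tfrac1{48}\big(y_4-\tfrac12\big).$$

This function is non-expansive and $[0,1]$-valued. For $\mathbf v=0$ and $\alpha=0$ the detector takes the claimed value.

Consider any motion $U=\mathbf v+rot^{(\alpha)}(\cdot)$. Put $D=\max_{i=2,3}\|U\mathbf q_i-\mathbf q_i\|$ and $D'=\min\{D,r\}^\beta$. Then

$$\phi(U\mathbf q_2)-\phi(U\mathbf q_3)\le2Ar^\beta-AD'+\tfrac A4D'.$$

Identify $\mathbb R^2$ with $\mathbb C$. The map $\mathbf u\mapsto U\mathbf u-\mathbf u$ is complex affine, so interpolation at $\mathbf q_2$ and $\mathbf q_3$ gives, for $\mathbf u\in Q_4$,

$$\|U\mathbf u-\mathbf u\|\le\frac{\|\mathbf u-\mathbf q_2\|+\|\mathbf u-\mathbf q_3\|}{\|\mathbf q_2-\mathbf q_3\|}\,D\le3D .$$

Hence $f_4(\phi\circ U)\le f_4(\phi)+9AD'$. Since $\frac14\cdot\frac34=\frac9{48}$, we obtain $f_\emptyset(\phi\circ U)\le f_\emptyset(\phi)$. $\Box$

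It suffices to prove the lower bound for each of three terms separately. In each step $\Phi$ is uniform on finitely many images (16) whose observed versions are distinct, so that $\eta^{(\lambda)}(g_\lambda(\Phi))=\eta(\Phi)$.

*Step 1: The term $\lambda^{-\beta}$.* Let $\delta=h/(8\lambda)$. The two open discs of radius $\delta$ around $\mathbf q_4\pm(\delta,0)$ are disjoint and lie in $Q_4$. Their union has diameter less than $1/\lambda$, so one of them contains no point of $G_\lambda$. Let $\mathbf w_1$ be its center.

Since $\mathbf q_4$ lies in all four quarters of $Q_4$, we can take

$$f_4(\phi)=\tfrac12+\tfrac12\big(\phi(\mathbf w_1)-\phi(\mathbf q_4)\big).$$

For $i\le N=3000n$ use the image with $x=0$, $\tau=i/N$ and $\xi_1=\theta_i$. Its observed version does not depend on $\theta$. Lemma 6 applies with $M=1$ and $\rho=a/96\asymp\lambda^{-\beta}$.

*Step 2: The term $n^{-p/(2p+4)}$.* Take $\mathbf w_s=\mathbf q_{4s}$ for $s=1,\dots,4$, $\delta=r/2$, $x=0$ and $k=\lceil n^{1/(2p+4)}\rceil$. Choose $N=k^4$ images for which the vectors $(\phi(\mathbf w_s))_s$ form a grid $\{\mathbf y^{(i)}\}$ of mesh $a/k$ in $[1/2,1/2+a]^4$.

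Let $\chi$ be a smooth function supported in $(-1/2,1/2)^4$ with $\chi(0)=1$. Put $f_{4s}(\phi)=\phi(\mathbf w_s)$ and

$$g_4(\mathbf y)=\tfrac12+c_5k^{-p}\sum_i\theta_i\,\chi\big(k(\mathbf y-\mathbf y^{(i)})/a\big).$$

For a small constant $c_5>0$ this function is $[0,1]$-valued, non-expansive and $(p,1)$-smooth, and (15) holds with $M=1$ and $\rho=c_5k^{-p}/48\asymp n^{-p/(2p+4)}$.

*Step 3: The second entry in (2).* For $j\in\mathbb N$ let the $\mathbf w_s$ be the centers of the $4^j$ squares of depth $j+1$ in $Q_4$. Let $\delta=r2^{-j}$, so that $a\asymp2^{-j\beta}$. We use the gray levels

$$x_i=4a(i-1),\qquad i\le N_0=\lceil1/(32a)\rceil .$$

Assume for the moment that $j\le l-1$.

If $p>1$, use all images with $x=x_i$ and $\xi\in\{-1,1\}^{4^j}$. By linear interpolation there are $1$-Lipschitz functions $\gamma_s$ with $\gamma_s(\frac12+x_i\pm a)=\frac12\pm\theta_{i,s}a$. Using arithmetic means on $j$ levels, we obtain

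$$f_4(\phi)=4^{-j}\sum_s\gamma_s(\phi(\mathbf w_s))=\tfrac12+a4^{-j}\sum_s\theta_{i,s}\xi_s .\tag{17}$$

This is the situation of Lemma 6 with $N=N_0$, $M=4^j$ and $\rho=a2^{-j}/48$. The smallest $j$ for which (15) holds satisfies $2^{j(4+3\beta)}\asymp n$. Then $\rho\asymp n^{-(1+\beta)/(4+3\beta)}$.

If $p=1$, use for each pair $(i,s)$ the image with $x=x_i$, $\xi_s=1$ and all other $\xi_{s'}=0$. Choose $1$-Lipschitz functions with

$$\gamma_s(\tfrac12+x_i)=\tfrac12-\tfrac a2,\qquad\gamma_s(\tfrac12+x_i+a)=\tfrac12+\theta_{i,s}\tfrac a2 .$$

Using maxima on $j$ levels, we obtain

$$f_4(\phi)=\max_{s'}\gamma_{s'}(\phi(\mathbf w_{s'}))=\tfrac12+\theta_{i,s}\tfrac a2 .$$

This is the situation of Lemma 6 with $N=4^jN_0$, $M=1$ and $\rho=a/96$. The smallest $j$ for which (15) holds satisfies $2^{j(2+3\beta)}\asymp n$. Then $\rho\asymp n^{-\beta/(2+3\beta)}$.

If in either case the required $j$ exceeds $l-1$, then (1) gives $\lambda^{-\beta}\gtrsim2^{-j\beta}\gtrsim\rho$, and the bound follows from Step 1. This completes the proof of Theorem 2. $\Box$

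Finally we verify the entropy bound in Remark 2. The construction (17) is admissible for every $p$. By the Varshamov–Gilbert bound there are at least $2^{N_04^j/8}$ sign matrices, any two of which differ in at least one eighth of their entries. Two such matrices $\theta,\theta'$ differ in at least one eighth of some row $i$. At the image with $x=x_i$ and $\xi_s=\theta_{i,s}$, their a posteriori probabilities differ by at least $a/192$. Since $N_04^j\asymp a^{-1-2/\beta}$, the claim follows.

## References

Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, **39**, pp. 930–945.

Barron, A. R., and Klusowski, J. M. (2018). Approximation and estimation for high-dimensional deep learning networks. arXiv:1809.03090.

Bauer, B., and Kohler, M. (2019). On deep learning as a remedy for the curse of dimensionality in nonparametric regression. *Annals of Statistics*, **47**, pp. 2261–2285.

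Bietti, A., Venturi, L., and Bruna, J. (2021). On the sample complexity of learning under invariance and geometric stability. arXiv:2106.07148.

E, W., Hutzenthaler, M., Jentzen, A., and Kruse, T. (2021). Multilevel Picard iterations for solving smooth semilinear parabolic heat equations. *Partial Differential Equations and Applications*, **2**, 80.

Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Operations Research*, **56**, pp. 607–617.

Heinrich, S. (1998). Monte Carlo complexity of global solution of integral equations. *Journal of Complexity*, **14**, pp. 151–175.

Hutzenthaler, M., Jentzen, A., Kruse, T., and Nguyen, T. A. (2020). A proof that rectified deep neural networks overcome the curse of dimensionality in the numerical approximation of semilinear heat equations. *SN Partial Differential Equations and Applications*, **1**, 10.

Islam, M. A., Jia, S., and Bruce, N. D. B. (2020). How much position information do convolutional neural networks encode? *International Conference on Learning Representations*.

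Kohler, M., Krzyżak, A., and Walter, B. (2020). On the rate of convergence of image classifiers based on convolutional neural networks. arXiv:2003.01526.

Kohler, M., and Langer, S. (2020). Statistical theory for image classification using deep convolutional neural networks with cross-entropy loss. arXiv:2011.13602.

Kohler, M., and Langer, S. (2021). On the rate of convergence of fully connected deep neural network regression estimates. *Annals of Statistics*, **49**, pp. 2231–2249.

Kohler, M., and Walter, B. (2022). Analysis of convolutional neural network image classifiers in a rotationally symmetric model. arXiv:2205.05500.

Langer, S., and Schmidt-Hieber, J. (2022). A statistical analysis of an image classification problem. arXiv:2206.02151.

Meister, A. (2016). Optimal classification and nonparametric regression for functional data. *Bernoulli*, **22**, pp. 1729–1744.

Nagler, T., and Langer, S. (2026). Optimal neural network approximation of smooth compositional functions on sets with low intrinsic dimension. arXiv:2602.03539.

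Nakada, R., and Imaizumi, M. (2020). Adaptive approximation and generalization of deep neural network with intrinsic dimensionality. *Journal of Machine Learning Research*, **21**(174), pp. 1–38.

Okumoto, S., and Suzuki, T. (2022). Learnability of convolutional neural networks for infinite dimensional input via mixed and anisotropic smoothness. *International Conference on Learning Representations*.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Annals of Statistics*, **48**, pp. 1875–1897.

Shi, W., et al. (2016). Real-time single image and video super-resolution using an efficient sub-pixel convolutional neural network. *IEEE Conference on Computer Vision and Pattern Recognition*, pp. 1874–1883.

Tahmasebi, B., and Jegelka, S. (2023). The exact sample complexity gain from invariances for kernel regression. arXiv:2303.14269.

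Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

Walter, B. (2021). Analysis of convolutional neural network image classifiers in a hierarchical max-pooling model with additional local pooling. arXiv:2106.05233.

Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks*, **94**, pp. 103–114.

Yu, F., and Koltun, V. (2016). Multi-scale context aggregation by dilated convolutions. *International Conference on Learning Representations*.
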